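# Near-Tight Sample Complexity Bounds for the Plug-in Approach to Constrained Average-Reward MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the plug-in approach to constrained average-reward Markov decision processes (CAMDPs): estimate the transition kernel from a generative model and solve the empirical constrained problem exactly. Without a constraint, this approach is minimax optimal. We show that with one constraint it loses a factor of the number of states, and we determine how much reward perturbation repairs it.

Let $H$ bound the bias spans and transient times, let $\zeta$ be a lower bound on the Slater margin, and let $\omega\ge0$ be the size of the perturbation. Under the variance condition of Wei, Li and Yang, the worst-case sample complexity of the plug-in approach is
$$\widetilde\Theta\Big(\frac{SAH}{\epsilon^2}\min\{S,\log(1/\omega)\}\Big)$$
for relaxed feasibility, and $\zeta^{-2}$ times this for strict feasibility. The unperturbed empirical linear program therefore needs $\widetilde\Omega(S^2AH/\epsilon^2)$ samples, while one perturbed linear program attains the minimax rate. The lower bound holds with two actions and applies to every optimal empirical solution, so no tie-breaking rule avoids it. Its proof embeds a fault-tolerant circuit in the empirical Bellman equations, which recovers a whole row of transition counts from one value. Both bounds extend to discounted constrained MDPs.

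## 1 Introduction

Reinforcement learning agents often have to respect a long-run budget while maximizing reward. Constrained Markov decision processes (CMDPs) model this requirement, and a known CMDP can be solved by a linear program (Altman, 1999). When only a simulator is available, the most direct method is to solve the same program with empirical transition frequencies. This is the *plug-in approach*. For unconstrained discounted MDPs it is minimax optimal (Agarwal et al., 2020; Zurek and Chen, 2025, 2026).

The minimax-optimal model-based algorithms for constrained problems take a longer route. Vaswani et al. (2022), for discounted rewards, and Wei, Li and Yang (2025), for average rewards, both define an empirical CMDP, but neither returns its optimizer. They perturb the rewards, round the Lagrange multiplier to a grid, and average many primal–dual iterates. These steps provide *cross-signal concentration*: a policy optimized for $r+\lambda c$ is also evaluated accurately for $r$ and $c$ separately.

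We ask whether the optimizer of the empirical CMDP is itself a good policy. One might expect so, since the same perturbation was introduced for unconstrained MDPs by Li et al. (2020) and later shown to be unnecessary. With a constraint, the answer depends on the perturbation.

**Contributions.** Write $D_\omega=\min\{S,\log(1/\omega)\}$, with $D_0=S$.

- We construct two-action CAMDPs in which the true constraint value of every optimal empirical solution misses its threshold by $\widetilde\Omega(\min\{1,\sqrt{D_\omega H/n}\})$, where $n$ is the number of samples per state–action pair. Tightening or loosening the threshold in advance does not help.
- We prove cross-signal concentration over a whole interval of multipliers and for all tie-breaking rules, with matching dependence on $D_\omega$. With an inverse-polynomial perturbation, one linear program attains both rates of Wei et al. (2025). Their algorithm solves $O(\epsilon^{-4})$ MDPs under relaxed feasibility and $O(\epsilon^{-2}\zeta^{-4})$ under strict feasibility.
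- For discounted CMDPs under relaxed feasibility, we show that the unperturbed plug-in approach has sample complexity $\widetilde\Theta(S^2A/((1-\gamma)^3\epsilon^2))$, a factor $S$ above the minimax rate.

### 1.1 Related Work

Agarwal et al. (2020) introduced absorbing MDPs to analyze the unconstrained plug-in approach. Li et al. (2020) added reward perturbation and a hierarchy of Bernstein inequalities. Zurek and Chen (2025) removed the perturbation, and Zurek and Chen (2026) obtained rates that are sharp up to constants. Wang (2026) treats a continuum of scalarized rewards, with guarantees for the scalarized value rather than for each signal.

For discounted CMDPs, HasanzadeZonuzy et al. (2021) proved an upper bound proportional to $S^2A$ for an optimistic model-based method. Vaswani et al. (2022) reduced this to $SA$. They present the perturbation as a technical device and note that their analysis needs a particular solver. Their paper and Wei et al. (2025) are the closest to ours. Our upper bound follows their decoupling argument and adds a two-coordinate form of the isolation argument of Mulmuley et al. (1987). We know of no earlier separation between the tabular constrained plug-in approach and the minimax rate.

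Our lower bound parallels the failure of empirical risk minimization in stochastic convex optimization (Shalev-Shwartz et al., 2009; Feldman, 2016), where some constructions also encode and decode the sample (Schliserman et al., 2024). We borrow three circuit ideas: iterated tent maps (Telgarsky, 2016), piecewise-linear networks written as differences of max-plus expressions (Zhang et al., 2018), and multiplexing (von Neumann, 1956). What is new is their exact implementation inside an MDP whose transitions are all estimated.

## 2 Problem Formulation

We use the setting of Wei et al. (2025). A CAMDP has $S$ states, $A$ actions, a kernel $P$, known signals $r,c$ with values in $[0,1]$, a threshold $b$, and an initial distribution $s$. An *external mixture* draws one stationary policy at time zero and keeps it, so values extend linearly to mixtures. Let $\Pi_{\rm mix}$ denote the mixtures of deterministic policies, and let $\rho_q^\pi$ be the long-run average of a signal $q$ from $s$. The benchmark is
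$$\pi^*\in\arg\max_{\pi\in\Pi_{\rm mix}}\rho_r^\pi\quad\text{s.t.}\quad\rho_c^\pi\ge b,$$
and it can be supported on two policies.

For every deterministic policy, $H$ bounds the bias spans of $r$ and $c$, and $B$ bounds the expected time to reach a recurrent state. We assume $B+H\ge1$.

*Relaxed feasibility* asks for $\rho_r^{\hat\pi}\ge\rho_r^{\pi^*}-\epsilon$ and $\rho_c^{\hat\pi}\ge b-\epsilon$. *Strict feasibility* asks for the same reward and $\rho_c^{\hat\pi}\ge b$, given that some deterministic $\pi_c^*$ has $\rho_c^{\pi_c^*}\ge b+\zeta$. We put
$$\bar\epsilon=\epsilon\ \text{ (relaxed)},\qquad\bar\epsilon=\epsilon\zeta\ \text{ (strict)}.$$

For $\gamma<1$, let $V_q^\pi=(I-\gamma P_\pi)^{-1}q_\pi$ and $J_q^\pi=(1-\gamma)V_q^\pi(s)$. For $\gamma=1$, let $J_q^\pi=\rho_q^\pi$. For every initial distribution, $\pi\in\Pi_{\rm mix}$ and $q\in\{r,c\}$,
$$|J_q^\pi-\rho_q^\pi|\le(1-\gamma)H\tag{1}$$
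(Wei et al., 2025, Appendix D).

Hats denote quantities under the empirical kernel $\widehat P$, formed from $n$ independent samples per state–action pair. Tildes hide logarithms of the problem parameters, but never of $1/\omega$.

**Assumption 1 (Variance condition of Wei et al.).** There is a universal $C_{\rm var}$ such that, whenever $B+H\le(1-\gamma)^{-1}$, every deterministic $\pi$ and $q\in\{r,c\}$ satisfy
$$\gamma\Big\|(I-\gamma P_\pi)^{-1}\sqrt{\operatorname{Var}_{P_\pi}(V_q^\pi)}\Big\|_\infty\le C_{\rm var}\frac{\sqrt{B+H}}{1-\gamma}.$$

## 3 Methodology

> **Algorithm 1: Plug-in approach**
>
> **Input:** $n$, $\gamma\in(0,1]$, $b'$, $\omega\in[0,1]$.
>
> 1. Form $\widehat P$. Set $r_p=r+Z$, where the entries of $Z$ are independent and uniform on $[0,\omega]$.
> 2. Find an optimizer $\hat\pi$ and an optimal multiplier $\lambda^*$ of
> $$\max_{\pi\in\Pi_{\rm mix}}\widehat J_{r_p}^\pi\quad\text{s.t.}\quad\widehat J_c^\pi\ge b'.\tag{2}$$
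> 3. If $\gamma<1$, make each policy in the support of $\hat\pi$ greedy for $r_p+\lambda^*c$ at the states it cannot reach under $\widehat P$.
>
> **Output:** $\hat\pi$.

For $\gamma<1$, an *oracle policy at $\lambda$* is a deterministic policy that is optimal at every state of the discounted MDP $(\widehat P,r_p+\lambda c)$. By duality, the policies found in Step 2 are already greedy wherever they can go. Step 3 therefore leaves their empirical values unchanged and makes them oracle policies at $\lambda^*$.

**Theorem 1 (Cross-signal concentration without a grid).** Let $\gamma<1$, $U\ge1$ and $\delta\in(0,1)$. Suppose Assumption 1 holds and $B+H\le(1-\gamma)^{-1}$. For a large universal $C$, put
$$\beta=C\Big(\log\frac{2SAU}{\delta(1-\gamma)}+\min\{S\log A,\log(1/\omega)\}\Big).$$
With probability at least $1-\delta$, for all $\lambda\in[0,U]$, all oracle policies $\pi$ at $\lambda$, and $q\in\{r,c\}$,
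$$(1-\gamma)\|\widehat V_q^\pi-V_q^\pi\|_\infty\le C_{\rm var}\sqrt{\frac{(B+H)\beta}{n}}+\frac{8\beta}{n(1-\gamma)}.$$
The same event covers any three deterministic policies fixed in advance. For an arbitrary MDP and any $\gamma<1$, the bound holds with $C_{\rm var}\sqrt{B+H}$ replaced by $\sqrt{2/(1-\gamma)}$.

The proof is in Appendix A. An action gap cannot hold at all multipliers, because the optimal policy changes with $\lambda$. We show instead that two near-ties never occur together.

## 4 Upper Bound under Relaxed and Strict Feasibility

Set
$$\alpha=\frac{\bar\epsilon}{8},\qquad1-\gamma=\frac{\alpha}{2(B+H)},\qquad b'=\begin{cases}b-2\alpha&\text{(relaxed)},\\ b+\alpha&\text{(strict)}.\end{cases}$$

**Theorem 2 (Upper bound).** Let $\epsilon,\delta\in(0,1)$ and $0\le\omega\le\epsilon/4$, and suppose Assumption 1 holds. There is a universal $C$ such that Algorithm 1 meets the chosen objective with probability at least $1-\delta$ whenever
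$$n\ge C\,\frac{B+H}{\bar\epsilon^{\,2}}\Big(\log\frac{2SA(B+H)}{\bar\epsilon\,\delta}+\min\{S\log A,\log(1/\omega)\}\Big).$$
The total sample size is $\widetilde O(SA(B+H)D_\omega/\bar\epsilon^{\,2})$.

*Proof.* Apply Theorem 1 with $U=2/\alpha$, taking the support of $\pi^*$ and, in the strict case, $\pi_c^*$ as the fixed policies. Together with (1), it gives $|\widehat J_q^\pi-\rho_q^\pi|\le\alpha$ for all covered policies and their mixtures.

Let $\bar\pi=\pi^*$ in the relaxed case and $\bar\pi=(1-\frac{3\epsilon}8)\pi^*+\frac{3\epsilon}8\pi_c^*$ in the strict case. In both cases,
$$\widehat J_c^{\bar\pi}\ge b'+\alpha,\qquad\rho_r^{\bar\pi}\ge\rho_r^{\pi^*}-3\epsilon/8.$$
The value of (2) is at most $2$. By duality it is at least $\lambda^*\alpha$, so $\lambda^*\le U$ and $\hat\pi$ is covered. Hence $\rho_c^{\hat\pi}\ge b'-\alpha$, which gives the required feasibility. Finally,
$$\rho_r^{\hat\pi}\ge\widehat J_{r_p}^{\hat\pi}-\omega-\alpha\ge\widehat J_{r_p}^{\bar\pi}-\omega-\alpha\ge\rho_r^{\bar\pi}-\omega-2\alpha\ge\rho_r^{\pi^*}-\epsilon.\qquad\square$$

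## 5 Lower Bound for the Plug-in Approach

A *$\xi$-solution* is a finite external mixture of stationary, possibly randomized, policies that is feasible and $\xi$-optimal for (2) with the unperturbed reward $r$. Every output of Algorithm 1 is an $\omega$-solution.

**Theorem 3 (Every empirical optimum overfits).** There are universal $c_1,C_1>0$ with the following property. Let $A\ge2$, $H\ge C_1$ and $\gamma\in[1-1/H,1]$, and let $m,n,S$ be integers with
$$m\ge C_1,\qquad n\ge C_1mH,\qquad S\ge C_1m\log^2n.$$
There are unichain CAMDPs $M_+$ and $M_-$, with $S$ states, $A$ actions and $b=0.92$, such that:

1. Their bias spans and transient times are at most $H$, and Assumption 1 holds with $C_{\rm var}=2$.
2. The reward satisfies $\|r-(1-c/2)\|_\infty\le1/n$. One deterministic policy has $\rho_c,J_c\le8/9$, and another has $\rho_c,J_c\ge0.95$.
3. In each instance, with probability at least $9/10$, for all $b'\in[0.90,0.94]$ and $\xi\le\exp(-C_1m\log^2n)$, every $\xi$-solution $\hat\pi$ satisfies
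$$J_c^{\hat\pi}\le b'-c_1\sqrt{mH/n}\ \text{ in }M_+,\qquad J_c^{\hat\pi}\ge b'+c_1\sqrt{mH/n}\ \text{ in }M_-.$$

*Proof sketch.* A state $x$ moves to each of $y_1,\dots,y_m$ with probability of order $1/(mH)$. At $y_i$, the policy may start a wait of mean length $\Theta(H)$, which raises the constraint value. A policy that waits exactly at the oversampled states overestimates this value by order $\sqrt{mH/n}$. We force every empirical optimum to act this way.

The Bellman equations see the counts $N_1,\dots,N_m$ only through the value of $x$. Geometrically decreasing rewards make the counts the digits of that value, and iterates of the tent map read them off. This requires exponentially accurate arithmetic, although the transitions that perform it are themselves estimated.

Two devices supply the accuracy. First, among constantly many copies of a rare transition, the largest count is usually exactly one. Maximizing over the copies then gives the exact coefficient $1/n$. Second, we run $O(\log n)$ copies of each stage and correct the remaining faults with medians. Appendix B gives the full proof. $\square$

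**Corollary 4 (Lower bound).** There are universal $c_2,C_2>0$ with the following property. Let $A\ge2$, $B=H\ge C_2$, $\epsilon\le c_2$, $\zeta\le0.03$ and $b=0.92$. Fix inputs to Algorithm 1 such that $(1-\gamma)H\le\bar\epsilon$, $|b'-b|\le0.02$, $D_\omega\ge C_2\log^2n$, and
$$C_2H\le n\le c_2\frac{HD_\omega}{\bar\epsilon^{\,2}\log^2n}.$$
Then, on some CAMDP with these parameters that satisfies Assumption 1, the algorithm misses the chosen objective with probability at least $9/10$, however it breaks ties.

*Proof.* Apply Theorem 3 with $m=\lfloor C_1^{-1}\min\{D_\omega/\log^2n,\ n/H\}\rfloor$ and $\xi=\omega$. For suitable $c_2,C_2$, its hypotheses hold and $E:=c_1\sqrt{mH/n}\ge8\max\{\bar\epsilon,1/n\}$.

*Relaxed feasibility.* If $b'\le b$, then (1) gives $\rho_c^{\hat\pi}\le b-E+\epsilon<b-\epsilon$ in $M_+$. If $b'>b$, then $\rho_c^{\hat\pi}\ge b+E-\epsilon$ in $M_-$. By part 2, some mixture has constraint value exactly $b$, so the reward loss is at least $(E-\epsilon)/2-2/n>\epsilon$.

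*Strict feasibility.* If $b'\le b+2\epsilon\zeta$, then $\rho_c^{\hat\pi}\le b+3\epsilon\zeta-E<b$ in $M_+$. Otherwise use the two-armed example of Vaswani et al. (2022). All transitions lead to the initial state, and the actions give $(r,c)=(1,b-\zeta)$ or $(0,b+\zeta)$. The optimum is $1/2$, but any mixture meeting $b'$ earns less than $1/2-\epsilon$. $\square$

Theorem 2 and Corollary 4 match up to logarithms. When $D_\omega<C_2\log^2n$, Theorem 2 already gives the minimax rate up to logarithms.

**Discounted CMDPs.** For the discounted objective, take $H=(1-\gamma)^{-1}$ in Theorem 3 and use the last sentence of Theorem 1. The proofs of Theorem 2 and Corollary 4 then apply with $J$ in place of $\rho$, and (1) is not needed. Accuracy $\epsilon$ for $V$ is accuracy $(1-\gamma)\epsilon$ for $J$. The relaxed sample complexity is thus $\widetilde\Theta(SAD_\omega/((1-\gamma)^3\epsilon^2))$, with no variance assumption.

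## 6 Conclusion

One constraint makes the plug-in approach suboptimal by a factor of $S$, up to logarithms. A perturbation of size $\omega$ reduces this factor to $\min\{S,\log(1/\omega)\}$, and no grid or particular solver is then needed.

The lower bound is a worst-case statement. Its instances depend on $n$ and $\gamma$, its constants are large, and its rewards contain exponentially small terms. Theorem 2 shows that any such example must be sensitive to small perturbations. We do not know whether the full factor $S$ can occur when every reward has a short binary description.

## Appendix A. Proof of Theorem 1

We begin with a span version of a standard variance bound (cf. Li et al., 2020).

**Lemma 5 (Propagated variance).** Let $G=(I-\gamma P_\pi)^{-1}$ and $V=Gf$ with $f\ge0$. Then
$$\gamma\Big\|G\sqrt{\operatorname{Var}_{P_\pi}(V)}\Big\|_\infty\le\sqrt{\frac{2\|V\|_{\rm span}\|V\|_\infty}{1-\gamma}}.$$

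*Proof.* Put $\bar V=V-\min V$ and $\bar f=\bar V-\gamma P_\pi\bar V\le f$. Entrywise,
$$\gamma^2\operatorname{Var}_{P_\pi}(V)=\gamma^2P_\pi\bar V^2-(\bar V-\bar f)^2\le-(I-\gamma P_\pi)\bar V^2+2\|V\|_{\rm span}f.$$
Hence $\gamma^2G\operatorname{Var}_{P_\pi}(V)\le2\|V\|_{\rm span}V$. Apply Jensen's inequality to the stochastic matrix $(1-\gamma)G$. $\square$

**Lemma 6 (Row-independent candidates).** For each state–action pair $z$ there is a set $\Pi_z$ of deterministic policies, determined by $Z$ and the samples of the other rows, with
$$\log|\Pi_z|\le\min\Big\{S\log A,\ C\log\frac{2SAU}{\delta\omega(1-\gamma)}\Big\}.$$
With probability at least $1-\delta/2$, every oracle policy at every $\lambda\in[0,U]$ belongs to every $\Pi_z$.

*Proof.* The set of all deterministic policies gives the first bound. For the second, assume $\omega>0$. Let $\widehat V_\lambda,\widehat Q_\lambda$ be the optimal value functions of $(\widehat P,r_p+\lambda c)$, and define
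$$\mathcal N_\lambda(\iota)=\{(x,a):\widehat V_\lambda(x)-\widehat Q_\lambda(x,a)\le\iota\},\qquad\iota=\frac{\delta\omega^2(1-\gamma)}{36U(SA)^2}.$$

Fix $\lambda$ and $\widehat P$. If $|\mathcal N_\lambda(\iota)|\ge S+2$, then this set contains two pairs $z_1,z_2$ unused by some optimal deterministic policy. Deleting them leaves the optimal value unchanged. The optimal value after deletion does not depend on $Z(z_1)$ or $Z(z_2)$. Each of these two variables must therefore lie in an interval of length $\iota$ determined by the remaining entries of $Z$. A union bound over the two pairs gives
$$\Pr(|\mathcal N_\lambda(\iota)|\ge S+2)\le(SA\iota/\omega)^2.$$

Let $\Lambda$ be a grid of $[0,U]$ with spacing at most $\iota(1-\gamma)/16$ and at most $18U/(\iota(1-\gamma))$ points. With probability at least $1-\delta/2$,
$$|\mathcal N_{\lambda'}(\iota)|\le S+1\quad\text{for all }\lambda'\in\Lambda.\tag{3}$$

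Fix $z$. For $\lambda'\in\Lambda$ and a scalar $u$, replace the Bellman equation at $z$ by $Q(z)=u$. The solution does not use the samples of $z$, is $1$-Lipschitz in $u$, and equals $\widehat Q_{\lambda'}$ when $u=\widehat Q_{\lambda'}(z)$. Let $\mathcal N_{z,\lambda',u}$ be the set of pairs whose gap in this solution is at most $\iota/2$.

Let $u$ range over a grid of $[0,(2+U)/(1-\gamma)]$ with spacing $\iota/8$. Whenever $|\mathcal N_{z,\lambda',u}|\le S+1$, put into $\Pi_z$ the deterministic policies that use only these pairs. There are at most two, since every state has a pair of gap zero. This proves the size bound.

Given $\lambda$, take the nearest $\lambda'\in\Lambda$ and the grid point $u$ nearest to $\widehat Q_{\lambda'}(z)$. The two replacements change each gap by at most $\iota/8$ and $\iota/4$, respectively. Thus
$$\mathcal N_\lambda(0)\subseteq\mathcal N_{z,\lambda',u}\subseteq\mathcal N_{\lambda'}(\iota),$$
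and (3) completes the proof. $\square$

*Proof of Theorem 1.* Add the three fixed policies to each $\Pi_z$. We use the hierarchy of Li et al. (2020). Given $\pi$ and $q$, let $G=(I-\gamma P_\pi)^{-1}$ and
$$f_0=q_\pi,\qquad V_j=Gf_j,\qquad f_{j+1}=\gamma\sqrt{\operatorname{Var}_{P_\pi}(V_j)}.$$
Put $v_j=\|V_j\|_\infty$, $e_j=\|(\widehat G-G)f_j\|_\infty$, $t=\sqrt{\beta/n}$, and $L=2+\lceil\log_2\frac1{1-\gamma}\rceil$.

For each row $z$, condition on $Z$ and the other rows. Apply Bernstein's inequality to every $V_j$ with $j<L$, $q\in\{r,c\}$ and $\pi\in\Pi_z$. By a union bound and Lemma 6, with probability at least $1-\delta$, every policy in the theorem satisfies
$$\gamma|(\widehat P_\pi-P_\pi)V_j|\le tf_{j+1}+t^2v_j\qquad(j<L).$$

Let $\theta=t\sqrt{2/(1-\gamma)}$. The second term of the claimed bound is $4\theta^2$, so we may assume $\theta\le1/2$. The identity $(\widehat G-G)f_j=\gamma\widehat G(\widehat P_\pi-P_\pi)V_j$ gives
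$$e_j\le t(v_{j+1}+e_{j+1})+\tfrac12\theta^2v_j.$$
Lemma 5 gives $t^jv_j\le\theta^jv_0$. Also $e_L\le v_L/(1-\gamma)$, because $0\le f_L\le V_L$. Unrolling the recursion yields
$$e_0\le tv_1+v_0\Big(\sum_{j\ge2}\theta^j+\frac{\theta^2}2\sum_{j\ge0}\theta^j+\frac{\theta^L}{1-\gamma}\Big)\le tv_1+4\theta^2v_0.$$
We have $v_0\le(1-\gamma)^{-1}$. Assumption 1 gives $v_1\le C_{\rm var}\sqrt{B+H}/(1-\gamma)$. Without it, Lemma 5 gives $v_1\le\sqrt2(1-\gamma)^{-3/2}$. $\square$

## Appendix B. Proof of Theorem 3

### B.1 Hard family

Set
$$\tau=\frac H3,\qquad\bar N=\frac n{m\tau},\qquad\Gamma=\sqrt{\frac{m\tau}n},\qquad k=\lceil\log_2(8n)\rceil,\qquad K=2^k.$$
Taking $C_1$ large makes $\tau,m,\bar N,n$ larger than any required constant. It also makes every fixed power of $\gamma$ close to one. We use both facts freely, and constants in $O(\cdot)$ do not depend on $C_1$. Further, set
$$d=32,\quad p=\frac{20}{2^dn},\quad\theta_1=\frac{\gamma^{d+2}}n,\quad\theta_2=\gamma^{d+1}\Big(1-\frac1n\Big),\quad\kappa=\gamma\theta_1\theta_2\in\Big[\frac1{2n},\frac1n\Big].$$

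We describe actions $0$ and $1$, which agree unless stated otherwise. Action $0$ is always deterministic. Any further actions copy it and are identified with it.

The initial state is $o$. The signals are
$$c=\mathbf 1\{\text{state}\ne o\},\qquad r=1-\frac c2+\frac fn,$$
where the *payment* $f\in[-1,1]$ is zero unless specified below.

**Core states.**

- State $o$ moves to $x$.
- At $x$, action $1$ moves to each of $y_1,\dots,y_m$ with probability $1/(m\tau)$, and otherwise to $x'$. Action $0$ pays $-1$ and moves to $x'$.
- At the *switch* $x'$, action $0$ moves to $o$. Action $1$ reaches $o$ along a deterministic path of $40$ steps.
- At the *waiting state* $z$, action $1$ moves to $o$ with probability $1/\tau$ and otherwise stays. Action $0$ pays $-1$ and moves to $o$.

**Gadgets.** Each gadget uses fresh states and is identified with its entry state. The process moves from a gadget toward its inputs, so values propagate from the inputs to the gadget.

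- $\operatorname{Tap}_\nu(e,e')$ is a deterministic binary tree of depth $d$ whose root pays $-\gamma^{d+1}\nu/n$. At each leaf, action $0$ moves to $e'$. Action $1$ moves to a bonus state with probability $p$, and otherwise to $e'$. The bonus state pays $\nu$ and moves to $e$.
- $\operatorname{Add}_\nu(e_1,e_2)$ is $\operatorname{Tap}_\nu(\operatorname{Tap}_\nu(o,e_1),\operatorname{Tap}_\nu(e_2,o))$.
- $\operatorname{Cell}_\ell(e_1,e_2;e_3,e_4;t)$, for $\ell\ge1$ and $t\in\{0,2\}$, is a state that pays $t\kappa^\ell$. Its two actions move to $\operatorname{Add}_\nu(e_1,e_2)$ and $\operatorname{Add}_\nu(e_3,e_4)$, with $\nu=2^{-\ell}$.

**Gates.** A *wire* is an ordered pair of states, and its negation is the reversed pair. Layer $0$ has the wire $(x,o)$. A gate in layer $\ell$ takes two possibly negated wires $(e_1^+,e_1^-)$ and $(e_2^+,e_2^-)$ of layer $\ell-1$. It outputs $(e^+,e^-)$, where $e^-=\operatorname{Cell}_\ell(e_1^-,e_2^-;e_1^-,e_2^-;0)$ and
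$$e^+=\begin{cases}\operatorname{Cell}_\ell(e_1^+,e_2^+;e_1^+,e_2^+;t)&\text{for a sum gate with constant }t,\\ \operatorname{Cell}_\ell(e_1^+,e_2^-;e_2^+,e_1^-;0)&\text{for a maximum gate.}\end{cases}$$
Minima and copies are obtained from maximum gates and negation.

**Modules.** Let $\phi(t)=\min\{2t,2-2t\}$. A *module* is the following circuit for $\phi(\operatorname{median}(t_1,t_2,t_3))$, listed by layer:

1. $\min(t_1,t_2)$, $\max(t_1,t_2)$, and a copy of $t_3$;
2. a copy of $\min(t_1,t_2)$, and $\min(\max(t_1,t_2),t_3)$;
3. their maximum $\mu$, which is the median;
4. $\mu+\mu$ and $2-\mu-\mu$;
5. their minimum.

It has $9$ gates and hence $108$ taps.

**Decoder.** Let $\eta=10^{-4}$ and $w=\lceil6\eta^{-2}\log n\rceil$. Stage $0$ consists of $w$ copies of $(x,o)$. For $1\le j\le2km$, stage $j$ has $w$ modules in layers $5j-4,\dots,5j$. Each module takes three output wires of stage $j-1$. Lemma 7 fixes this wiring.

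**Decision states.** Put $j_i=k(m+i-1)$, $\ell_i=5j_i$, and $\vartheta=(2\lfloor\bar N\rfloor+1)/K$. Let $(e^+,e^-)$ be the first output wire of stage $j_i$, and take $\nu=2^{-\ell_i}$. In $M_+$, at $y_i$:

- action $1$ pays $2nK^{-m-i}/\gamma$ and moves to $\operatorname{Tap}_\nu(e^+,z)$;
- action $0$ pays $2nK^{-m-i}/\gamma+\gamma\theta_1\kappa^{\ell_i}\vartheta$ and moves to $\operatorname{Tap}_\nu(e^-,o)$.

In $M_-$, the states $z$ and $o$ are exchanged in these two taps.

The construction uses $O(kmw)=O(m\log^2n)$ states. Any remaining states move to $o$.

### B.2 The good event

The *count* of a tap is the largest number of sampled transitions to its bonus state from any one leaf. A tap is *exact* if its count is one. It fails to be exact with probability at most
$$(1-p)^{2^dn}+2^d(np)^2/2\le e^{-20}+200\cdot2^{-32}<10^{-7}.$$

Call the wires of stage $0$ *sound*. A module's output is sound if all its taps are exact and at least two of its inputs are sound. An index $i$ is sound if the wire used by $y_i$ is sound and both taps of $y_i$ are exact.

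Let $N_i$ be the number of sampled transitions from $(x,1)$ to $y_i$. Soundness is independent of these counts. Let $\mathcal F$ be the set of indices that are unsound or have $N_i=0$.

**Lemma 7 (Good event).** For some wiring, the following hold together with probability at least $9/10$.

- (E1) Every tap has count at most $\sqrt n$.
- (E2) Both $\sum_iN_i/n$ and $\widehat P(o\mid z,1)$ are within $10/\sqrt{n\tau}\le1/(2\tau)$ of $1/\tau$.
- (E3) Both $\sum_i(N_i-\bar N)_+$ and $\sum_i(\bar N-N_i)_+$ are at least $m\sqrt{\bar N}/10$.
- (E4) $\sum_{i\in\mathcal F}|N_i-\bar N|\le m\sqrt{\bar N}/40$.

*Proof.* One leaf violates (E1) with probability at most $(np)^{\sqrt n}\le2^{-\sqrt n}$. There are $O(n\log^2n)$ leaves, so (E1) fails with probability at most $0.01$. By Chebyshev's inequality, (E2) fails with probability at most $0.02$.

For (E3), let $X=N_i-\bar N$ have variance $\sigma^2$. The binomial fourth moment satisfies $\mathbb EX^4\le3\sigma^4+\sigma^2\le4\sigma^4$. Hölder's inequality gives $\mathbb E|X|\ge\sigma/2$, and therefore
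$$\mathbb EX_+=\mathbb E(-X)_+\ge\sqrt{\bar N}/5.$$
Resampling one transition changes either sum in (E3) by at most one, and changes it with probability at most $2/\tau$. By the Efron–Stein inequality, each sum has variance at most $n/\tau=m\bar N$. Thus (E3) fails with probability at most $200/m\le0.01$.

For (E4), choose all module inputs independently and uniformly from the preceding stage. Suppose at most a fraction $\eta$ of stage $j-1$ is unsound. Conditionally on the earlier stages, the outputs of stage $j$ are independently unsound with probability at most
$$3\eta^2+108\cdot10^{-7}\le\eta/2.$$
By Hoeffding's inequality, their unsound fraction exceeds $\eta$ with probability at most $e^{-w\eta^2/2}\le n^{-3}$. Each index is therefore unsound with probability at most $\eta/2+2kmn^{-3}+2\cdot10^{-7}\le\eta$.

Fix a wiring for which the expected number of unsound indices is at most $\eta m$. By independence,
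$$\mathbb E\sum_{i\in\mathcal F}|N_i-\bar N|\le\eta m\sqrt{\bar N}+m\bar Ne^{-\bar N}\le2\eta m\sqrt{\bar N}.$$
By Markov's inequality, (E4) fails with probability at most $80\eta<0.01$. $\square$

From now on we assume (E1)–(E4).

### B.3 Transient time, span, and variance

For a stationary policy started at $o$, let $R$ be the first return time, and define
$$T^\pi=\mathbb E\sum_{j<R}\gamma^j,\qquad W^\pi=\mathbb E\sum_{j<R}\gamma^jf(S_j,A_j).$$

**Lemma 8 (Return times).** Under either $P$ or $\widehat P$, every stationary policy, from every state, reaches $\{o,z\}$ in expected time $O(1)$ and reaches $o$ in expected time at most $3\tau$. Moreover, $T^\pi\le48$. If the switch plays $0$, then $T^\pi\le9$. If it plays $1$, then $T^\pi\ge20$. These bounds also hold without discounting.

*Proof.* Call a transition *rare* if it enters a bonus state or some $y_i$. At each step, this has probability at most $\max\{n^{-1/2},2/\tau\}$.

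Without rare transitions, a cell reaches $o$ in $2d+3$ steps, $x$ reaches $o$ within $41$ steps, and a tap reaches its second input within $d+1$ steps. It follows that every state reaches $\{o,z\}$ within $C_0=3d+50$ steps unless a rare transition occurs. The probability of a rare transition in that time is at most $1/2$, so the expected hitting time is at most $2C_0$. From $z$, the expected time to $o$ is at most $2\tau$, and $2C_0+2\tau\le3\tau$.

A cycle spends two steps at $o$ and $x$. It then enters the switch or, with probability at most $2/\tau$, some $y_i$. The latter case contributes at most $6$ to $T^\pi$, which gives the bounds $48$ and $9$. If the switch plays $1$, then $T^\pi\ge40\gamma^{42}(1-2/\tau)\ge20$. $\square$

Regeneration at $o$ gives, in either model and for $\gamma\le1$,
$$J_c^\pi=1-\frac1{T^\pi},\qquad J_r^\pi=\frac12+\Big(\frac12+\frac{W^\pi}n\Big)\frac1{T^\pi}.\tag{4}$$
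With Lemma 8, this proves part 2 of Theorem 3.

Every policy is unichain with $o$ recurrent, so its transient time is at most $3\tau=H$. Its bias relative to $o$ is the expected sum of $q-\rho_q^\pi$ before hitting $o$. This lies in $[-\rho_q^\pi H,(1-\rho_q^\pi)H]$, so the span is at most $H$. Since the gain is constant across states, (1) gives $\|V_q^\pi\|_{\rm span}\le2H$ for every discount factor. Lemma 5 now gives Assumption 1 with $C_{\rm var}=2$, proving part 1.

### B.4 Decoding the counts

Let $v(e)$ be the optimal expected discounted payment from $e$ before hitting $o$, under $\widehat P$. All policies hit $o$ in finite expected time. Hence, also for $\gamma=1$,
$$v(o)=0,\qquad v(e)=\max_aQ(e,a)\ \ (e\ne o),\qquad Q=f+\gamma\widehat Pv,$$
and every greedy policy attains $v$.

Clearly $v(z)=v(x')=0$, and both switch actions are greedy. Lemma 8 gives $\|v\|_\infty=O(1)$, so $|Q(x,1)|=O(1/\tau)\le1/8$. Since $Q(x,0)=-1$, the number $u:=v(x)$ equals $Q(x,1)$.

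Say that a wire $(e^+,e^-)$ of layer $\ell$ *carries* $\kappa^{-\ell}(v(e^+)-v(e^-))$.

**Lemma 9 (Exact computation).** Both states of every wire in layer $\ell$ satisfy $|v|\le2^{-\ell-3}$. Every sound output of stage $j$ carries the $j$-th iterate $\phi^j(u)$.

*Proof.* Consider a tap of count $N$ with $|v(e)|,|v(e')|\le\nu/2$. Its bonus state is worth at least as much as $e'$, so a leaf with the largest count is optimal. Thus
$$v(\operatorname{Tap}_\nu(e,e'))=\gamma^{d+1}\Big[v(e')+\frac Nn\big(\nu+\gamma v(e)-v(e')\big)-\frac\nu n\Big].$$
By (E1),
$$|v(\operatorname{Tap}_\nu(e,e'))|\le|v(e')|+3\nu/\sqrt n.\tag{5}$$
If the tap is exact, then
$$v(\operatorname{Tap}_\nu(e,e'))=\theta_1v(e)+\theta_2v(e').\tag{6}$$

Now consider an adder whose inputs satisfy $|v|\le\nu/4$. By (5), its inner taps have absolute values at most $\nu/2$ and $3\nu/\sqrt n$. Its own absolute value is therefore at most $6\nu/\sqrt n$. If its three taps are exact, (6) shows that its value is $\theta_1\theta_2(v(e_1)+v(e_2))$.

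The first claim holds in layer $0$. If it holds in layer $\ell-1$, the adder bound applies with $\nu=2^{-\ell}$, and each cell in layer $\ell$ has
$$|v|\le2\kappa^\ell+6\cdot2^{-\ell}/\sqrt n\le2^{-\ell-3}.$$
This induction does not require any tap to be exact.

A cell whose taps are exact has value
$$t\kappa^\ell+\kappa\max\{v(e_1)+v(e_2),\ v(e_3)+v(e_4)\}.$$
Subtracting the two cells of a gate shows that a gate with exact taps maps carried numbers $t_1,t_2$ to $t_1+t_2+t$ or to $\max(t_1,t_2)$. This holds even when an input is unsound. If two inputs of a module carry $\phi^{j-1}(u)$, their median with any third number is $\phi^{j-1}(u)$. The second claim follows by induction on $j$. $\square$

**Lemma 10 (Decoded actions).** There is a deterministic $g\in(0,1/2]$ with $\log(1/g)=O(m\log^2n)$ such that, for every sound $i$,
$$Q(y_i,1)-Q(y_i,0)\ge g\ \text{ if }N_i>\bar N,\qquad Q(y_i,1)-Q(y_i,0)\le-g\ \text{ otherwise.}$$

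*Proof.* For every $i$, sound or not, Lemma 9 and (5) give
$$|v(y_i)-2nK^{-m-i}/\gamma|\le\kappa^{\ell_i}/n+3\cdot2^{-\ell_i}/\sqrt n\le2^{-\ell_i}\le K^{-5m}.$$
This bounds the decoder's feedback on its own input. Since $u=\gamma\sum_i(N_i/n)v(y_i)$,
$$|u-u_0|\le K^{-5m},\qquad u_0:=2\sum_iN_iK^{-m-i}\in[0,1].$$

On $[0,1]$, induction gives $\phi^j(t)=\operatorname{dist}(2^jt,2\mathbb Z)$. Consider
$$2^{j_i}u_0=2\sum_{i'}N_{i'}K^{i-1-i'}.$$
The terms with $i'<i$ are even integers. The term $i'=i$ is $2N_i/K\le1/4$. The remaining terms total at most $2n/K^2\le1/(4K)$.

The map $\phi$ is $2$-Lipschitz on $\mathbb R$. Replacing $u_0$ by $u$ therefore changes the $j_i$-th iterate by at most $K^{2m-1}K^{-5m}\le1/(4K)$. Thus
$$|\phi^{j_i}(u)-2N_i/K|\le1/(2K).$$

For sound $i$, Lemma 9 and (6) give
$$Q(y_i,1)-Q(y_i,0)=\gamma\theta_1\kappa^{\ell_i}(\phi^{j_i}(u)-\vartheta).$$
The number $2N_i/K-\vartheta$ is an odd multiple of $1/K$, and it is positive exactly when $N_i>\bar N$. Take $g=\gamma\theta_1\kappa^{10km}/(2K)$. $\square$

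### B.5 Empirical optimum and output separation

Call a stationary policy *faithful* if it plays the greedy action with probability at least $1-1/n$ at each of $x$, $z$, and the states $y_i$ with $i\notin\mathcal F$.

**Lemma 11 (Near-optimal solutions are faithful).** Let $b'\in[0.90,0.94]$. Every $\xi$-solution $\hat\pi$ satisfies $0\le\widehat J_c^{\hat\pi}-b'\le4\xi$ and puts weight at most $96n^3\xi/g$ on unfaithful policies.

*Proof.* Let $W^*=\gamma u$. Let $\widehat d^\pi(e)$ be the expected discounted number of visits to $e$ in one cycle under $\widehat P$. Telescoping the Bellman equation gives
$$W^*-\widehat W^\pi=\sum_{e\ne o}\widehat d^\pi(e)\sum_a\pi(a\mid e)\big(v(e)-Q(e,a)\big)\ge0.$$

Every state in the definition of faithfulness has action gap at least $g$. An unfaithful policy violates the definition at some state with $\widehat d^\pi\ge1/(2n)$:

- If it does so at $x$, use $\widehat d^\pi(x)\ge\gamma$.
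- Otherwise, every $i\notin\mathcal F$ has $N_i\ge1$, so $\widehat d^\pi(y_i)\ge\gamma^2(1-1/n)/n$.
- If its only violation is at $z$, then (E3) and (E4) provide an $i\notin\mathcal F$ whose greedy action leads to the tap ending in $z$. Hence $\widehat d^\pi(z)\ge\gamma^{d+4}(1-1/n)^2(1-n^{-1/2})/n$.

It follows that $W^*-\widehat W^\pi\ge g/(2n^2)$ for every unfaithful $\pi$.

Put $\lambda=1/2+W^*/n\ge1/4$. Averaging (4) over any mixture $\hat\pi$ gives
$$\Big[\frac12+\lambda(1-b')\Big]-\widehat J_r^{\hat\pi}=\lambda(\widehat J_c^{\hat\pi}-b')+\mathbb E_{\pi\sim\hat\pi}\frac{W^*-\widehat W^\pi}{n\widehat T^\pi}.\tag{7}$$
Both terms on the right are nonnegative when $\hat\pi$ is feasible.

Take two deterministic greedy policies with opposite switch actions. By Lemma 8, their empirical constraint values are at most $8/9$ and at least $0.95$. Some mixture of them therefore makes both terms zero, so the bracket in (7) is the empirical optimum.

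For a $\xi$-solution, each term is at most $\xi$. The claims follow from $\lambda\ge1/4$ and $\widehat T^\pi\le48$. $\square$

**Lemma 12 (Faithful policies overfit).** Every faithful policy in $M_\pm$ satisfies $\pm(\widehat T^\pi-T^\pi)\ge\Gamma/200$.

*Proof.* Let $a_x=\pi(1\mid x)$ and $a_z=\pi(1\mid z)$. Let $a_i$ be the probability that $\pi$ chooses, at $y_i$, the tap ending in $z$.

In either model, let $t(e)$ be the expected discounted time from $e$ to $o$. Let $p_i$ and $p_z$ be the probabilities of the transitions $(x,1)\to y_i$ and $(z,1)\to o$. Then
$$T^\pi=1+\gamma+\gamma^2t(x')+\gamma^2a_x\sum_ip_i\big(t(y_i)-t(x')\big),$$
$$t(y_i)=\sum_{j=0}^{d+1}\gamma^j+\gamma^{d+2}a_it(z)+O(\tau/\sqrt n),\qquad t(z)=\frac1{1-\gamma a_z(1-p_z)}.$$
The error term comes from the bonus transition, and is bounded using (E1) and Lemma 8.

We now subtract the true expressions from the empirical ones. The quantity $t(x')\le40$ is the same in both. By (E2), $\sum_i\hat p_i\le2/\tau$, $|\sum_i(\hat p_i-p_i)|\le10/\sqrt{n\tau}$, and
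$$|\hat t(z)-t(z)|\le t(z)\hat t(z)|\hat p_z-p_z|\le20\tau\sqrt{\tau/n}.$$
Therefore
$$\widehat T^\pi-T^\pi=\gamma^{d+4}a_x\frac{t(z)}n\sum_ia_i(N_i-\bar N)+O(\sqrt{\tau/n}).\tag{8}$$

Faithfulness gives $\gamma^{d+4}a_x\ge1/2$ and $t(z)\ge(1-\gamma+1/n+1/\tau)^{-1}\ge\tau/3$. Lemma 10, (E3) and (E4) give
$$\pm\sum_ia_i(N_i-\bar N)\ge\sum_i\big(\pm(N_i-\bar N)\big)_+-\sum_{i\in\mathcal F}|N_i-\bar N|-2\ge\frac{m\sqrt{\bar N}}{20}.$$
Here the term $2$ bounds $\frac1n\sum_i|N_i-\bar N|$.

Since $\tau m\sqrt{\bar N}/n=\Gamma$, the main term of (8) has the required sign and size at least $\Gamma/120$. The error is $O(\Gamma/\sqrt m)$, which proves the lemma for large $m$. $\square$

*Proof of Theorem 3, part 3.* By (4) and Lemmas 8 and 12, every faithful policy satisfies
$$\pm(\widehat J_c^\pi-J_c^\pi)=\pm\frac{\widehat T^\pi-T^\pi}{\widehat T^\pi T^\pi}\ge\frac{\Gamma}{200\cdot48^2}.$$
For large $C_1$, the bound on $\xi$ makes both $4\xi$ and $96n^3\xi/g$ at most $1/n$. All constraint values lie in $[0,1]$, so Lemma 11 gives
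$$\pm(b'-J_c^{\hat\pi})\ge\Big(1-\frac1n\Big)\frac{\Gamma}{200\cdot48^2}-\frac2n\ge c_1\sqrt{\frac{mH}n}.$$
The event (E1)–(E4) does not depend on $b'$, $\xi$ or $\hat\pi$, so the bound holds for all of them at once. $\square$
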